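# A short convergence proof for a projection-based continuous-time algorithm in distributed optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Wen and Qin proposed a continuous-time algorithm for convex distributed optimization over a connected undirected graph, with Lipschitz costs, a common affine constraint, and bounded local inequality constraints satisfying the Slater condition. This paper gives a short proof that every solution of the algorithm reaches the affine constraint in fixed time and, if the penalty parameters exceed explicit thresholds, converges to an optimal solution. One convex combination shows that the penalties are exact. Convergence follows by minimizing the penalized cost over the closure of the trajectory. The thresholds differ from the published ones, both of which are shown to be insufficient. The proof covers the original convention sign(0) = 0, under which solutions may fail to exist, and a sliding convention, under which they exist from every initial point.

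**Keywords** Multi-agent systems · Distributed optimization problem · Exact penalty · Differential inclusion · Convergence

## Introduction

In distributed optimization, agents minimize a sum of private costs while exchanging information only with their neighbors. Nonsmooth penalties are attractive here because they enforce agreement without dual variables. Zhang et al. [12] used such a penalty in discrete time, and Li et al. [5] used one in a projected subgradient flow.

In [11], Wen and Qin penalized both disagreement and the local inequality constraints, and added a feedback that drives each agent onto the equality constraint in fixed time. Their main result (Theorem 3 and Corollary 1 of [11]) asserts convergence to an equilibrium point that solves the original problem. Its proof uses normal cone calculus, multiplier estimates, the penalty theorem of [12], the fixed-time lemma of [13] and Opial's lemma.

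Convergence of convex subgradient flows is classical [1, 2]. The usual finite-dimensional argument first shows that the cost tends to its minimum, by energy decay (see [10]) or Barbalat's lemma (see [5]). It then extracts a convergent subsequence and restarts the Lyapunov estimate at its limit. The proof below needs neither the decay of the cost nor the subsequence.

The contributions are as follows. All use the assumptions of [11], recalled as Assumptions 1–3.

1. Exactness of both penalties, above explicit thresholds, is obtained from a single convex combination of three points, without multipliers (Theorem 1).
2. Every solution is shown to reach the equality constraint in fixed time (Theorem 2) and to converge whenever the penalized problem has a minimizer (Theorem 3). The limit solves the original problem whenever the penalty is exact (Corollary 1).
3. The statement in [11] cannot be proved as printed, and the necessary corrections are identified. Its Theorem 3 presupposes an equilibrium point, and both thresholds in its Corollary 1 are too small in general (Examples 1 and 2). Nothing true is lost: if the algorithm has a solution, Corollary 1 below covers every pair of penalty parameters for which the conclusion holds (Remark 3).
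4. Existence of solutions, which is not treated in [11], is proved under a sliding convention for sign(0) (Proposition 1). It can fail when sign(0) = 0 (Example 3).

The section "Preliminaries and problem description" fixes the setting. The proofs are in the section "Problem reformulation and neurodynamic approach". The section "Examples" justifies the corrections, and the section "Conclusions" closes the paper.

## Preliminaries and problem description

### Graph theory and nonsmooth analysis

The agents $1,\dots,m$ are the vertices of a graph $\mathcal G$, and $\mathcal N_i$ is the set of neighbors of $i$. A bold letter denotes a stacked vector, such as $\mathbf x=(x_1,\dots,x_m)\in\mathbb R^{mn}$. The norm $\|\cdot\|$ is Euclidean, $B(x,r)$ is a closed ball, and $\Pi_\Omega$ is the orthogonal projection onto an affine set $\Omega$.

For a finite convex function $\Psi$, the subdifferential $\partial\Psi(x)$ consists of all $\xi$ with $\langle\xi,y-x\rangle\le\Psi(y)-\Psi(x)$ for every $y$. The map $\partial\Psi$ has nonempty values and closed graph, is locally bounded, and obeys the sum rule [9, Sections 23–24].

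### Two standard lemmas

Lemma 1 serves only to identify the limit as an equilibrium point. Lemma 2 serves only for the existence of solutions.

**Lemma 1** [9, Theorem 27.4] *A point $z$ of an affine set $E$ minimizes a finite convex function $\Psi$ over $E$ if and only if some $\xi\in\partial\Psi(z)$ is orthogonal to $E-z$.*

**Lemma 2** [4, Section 7] *Let $\Phi$ be an upper semicontinuous map on a Euclidean space, with nonempty compact convex values. From every initial point, the inclusion $\dot x\in\Phi(x)$ has a locally absolutely continuous solution that is either defined on $[0,\infty)$ or unbounded on a bounded interval $[0,t^*)$.*

### Distributed optimization problem

Let $f_i,g_{ik}:\mathbb R^n\to\mathbb R$ be convex, and let $\Omega=\{x:Ax=d\}$. As in the main result of [11], all agents share $\Omega$. The problem is

$$
\min\ \sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad x\in\Omega,\quad g_{ik}(x)\le0\quad(1\le i\le m,\ 1\le k\le p_i).\tag{1}
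$$

**Assumption 1** The graph $\mathcal G$ is undirected and connected.

**Assumption 2** Some $\tilde x\in\Omega$ satisfies $\tilde g:=-\max_{i,k}g_{ik}(\tilde x)>0$, and each set $S_i=\{x:g_{ik}(x)\le 0\text{ for all }k\}$ is bounded.

**Assumption 3** Each $f_i$ is $L$-Lipschitz on $\mathbb R^n$.

The feasible set $X$ of (1) is nonempty and compact, so the optimal value $f^*$ is attained. Since the $g_{ik}$ are continuous, we can fix $r,M>0$ with

$$\Omega\cap B(\tilde x,r)\subseteq X\subseteq B(\tilde x,M).$$

## Problem reformulation and neurodynamic approach

### Problem reformulation

For $\sigma,\lambda>0$, put $G_i=\sum_k\max\{g_{ik},0\}$ and

$$
K(\mathbf x)=\sum_{i=1}^m f_i(x_i)+\sigma\sum_{i=1}^mG_i(x_i)+\lambda\sum_{i=1}^m\sum_{j\in\mathcal N_i}\|x_i-x_j\|.\tag{2}
$$

The penalized problem is

$$
\min\ K(\mathbf x)\quad\text{s.t.}\quad\mathbf x\in\Omega^m.\tag{3}
$$

The penalty is called *exact* if the optimal solutions of (3) are precisely the points $(x^*,\dots,x^*)$ with $x^*$ optimal for (1).

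**Theorem 1** *Under Assumptions 1–3, the penalty is exact whenever*

$$
\sigma>\sigma_*:=\frac{mLM}{\tilde g},\qquad\lambda>\lambda_*:=\frac{mL}{2}\Big(1+\frac Mr\Big).\tag{4}
$$

*Proof* Translate so that $\tilde x=0$. Then $\Omega$ is a linear subspace. Given $\mathbf x\in\Omega^m$, set

$$
\varepsilon=\sum_iG_i(x_i),\qquad\delta=\frac12\sum_i\sum_{j\in\mathcal N_i}\|x_i-x_j\|,\qquad\tau=1+\frac{\varepsilon}{\tilde g}+\frac\delta r,\qquad z=\frac{x_1}{\tau}.
$$

Following a path from $i$ to $1$ gives $\|x_1-x_i\|\le\delta$. Hence $x_1-x_i=(\delta/r)h_i$ for some $h_i\in\Omega\cap B(0,r)\subseteq X$, and

$$
z=\frac1\tau\Big(x_i+\frac{\varepsilon}{\tilde g}\cdot0+\frac\delta r\,h_i\Big)
$$

is a convex combination of $x_i$, $0$ and $h_i$. At these points $g_{ik}$ is at most $\varepsilon$, $-\tilde g$ and $0$, respectively. So $g_{ik}(z)\le0$ for all $i,k$, that is, $z\in X$. It follows that

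$$\|x_i-z\|\le\|x_i-x_1\|+(\tau-1)\|z\|\le\delta+(\tau-1)M.$$

By Assumption 3, $\sum_if_i(x_i)\ge f^*-\sigma_*\varepsilon-2\lambda_*\delta$, and therefore

$$
K(\mathbf x)\ge f^*+(\sigma-\sigma_*)\varepsilon+2(\lambda-\lambda_*)\delta.\tag{5}
$$

Thus $K\ge f^*$ on $\Omega^m$. Equality holds exactly when $\varepsilon=\delta=0$ and the common value of the $x_i$ is optimal for (1). ∎

**Remark 1** Moving toward a Slater point to remove a constraint violation is Robinson's idea [8]. Using an interior ball to remove disagreement is the device of Nedić et al. [7], which goes back to Gubin et al. [6]. The proof above does both in one step. Bounding disagreement along a path is standard [5, 12]. If the $g_{ik}$ are $\ell$-Lipschitz, one may take $r=\tilde g/\ell$, which gives $\lambda_*=(mL+\ell\sigma_*)/2$.

### Projection-based continuous-time algorithm

Fix $\beta\in(0,1)$; in [11], $\beta=1-a/b$ for odd integers $0<a<b$. With $v_i=\Pi_\Omega(x_i)-x_i$, the algorithm of [11] is

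$$
\dot x_i=\big(|v_i|^{1+\beta}+|v_i|^{1-\beta}+|\xi_i|\big)\operatorname{sign}(v_i)-\xi_i,\qquad\boldsymbol\xi\in\partial K(\mathbf x).\tag{6}
$$

By the sum rule, $\boldsymbol\xi\in\partial K(\mathbf x)$ means that

$$
\xi_i\in\partial f_i(x_i)+\sigma\,\partial G_i(x_i)+2\lambda\sum_{j\in\mathcal N_i}\theta_{ij},\qquad\theta_{ij}=-\theta_{ji}\in(\partial\|\cdot\|)(x_i-x_j).\tag{7}
$$

The symbols $|\cdot|$ and sign are not defined in [11], although its proof uses sign(0) = 0. We treat the following conventions together.

- **(Z)** $\operatorname{sign}(0)=0$. The operations are either Euclidean, with $|v|=\|v\|$ and $\operatorname{sign}(v)=v/\|v\|$ for $v\neq0$, or componentwise.
- **(S)** The operations are Euclidean, and $\operatorname{sign}(0)$ may be any vector of $\operatorname{range}(A^T)$ of norm at most one.

Since $v_i$ ranges over $\operatorname{range}(A^T)$, the sliding convention (S) is Filippov's regularization of the Euclidean sign. Put $E=\mathbb R^{mn}$ under (Z) and $E=\Omega^m$ under (S). Put $c=1$ in the Euclidean cases and $c=n^{-\beta/2}$ in the componentwise case.

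Let $F(\mathbf x)$ be the set of possible right-hand sides of (6). An *equilibrium point* satisfies $0\in F(\mathbf x)$. A *solution* is a locally absolutely continuous curve on $[0,\infty)$ with $\dot{\mathbf x}\in\operatorname{conv}F(\mathbf x)$ almost everywhere. This includes every curve that satisfies (6) almost everywhere.

**Lemma 3** *Every $\mathbf w\in\operatorname{conv}F(\mathbf x)$ satisfies*

$$
\langle v_i,w_i\rangle\ge c\big(\|v_i\|^{2+\beta}+\|v_i\|^{2-\beta}\big)\quad\text{for all }i,\tag{8}
$$

$$
\langle\mathbf x-\mathbf y,\mathbf w\rangle\le K(\mathbf y)-K(\mathbf x)\quad\text{if }\mathbf x\in\Omega^m,\ \mathbf y\in E.\tag{9}
$$

*The equilibrium points are exactly the points of $\Omega^m$ that minimize $K$ over $E$.*

*Proof* Both inequalities are affine in $\mathbf w$, so we may assume $\mathbf w\in F(\mathbf x)$.

In the Euclidean cases, (8) follows from $\langle v_i,\operatorname{sign}(v_i)\rangle=\|v_i\|$ and $\langle v_i,\xi_i\rangle\le\|v_i\|\|\xi_i\|$. In the componentwise case, apply this to each coordinate and use $\|v\|_{2+\beta}^{2+\beta}\ge n^{-\beta/2}\|v\|^{2+\beta}$ and $\|v\|_{2-\beta}\ge\|v\|$.

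For $\mathbf x\in\Omega^m$, the vector $\mathbf w+\boldsymbol\xi$ is zero under (Z) and has blocks in $\operatorname{range}(A^T)$ under (S). In both cases it is orthogonal to $\mathbf x-\mathbf y$. So (9) is the subgradient inequality for $\boldsymbol\xi$.

Taking $\mathbf w=0$ in (8) and (9) shows that an equilibrium point lies in $\Omega^m$ and minimizes $K$ over $E$. Conversely, at such a minimizer Lemma 1 gives a subgradient with $\boldsymbol\xi=0$ under (Z), or with all $\xi_i\in\operatorname{range}(A^T)$ under (S). Choosing $\operatorname{sign}(0)=\xi_i/\|\xi_i\|$ whenever $\xi_i\ne0$ makes the right-hand side of (6) vanish. ∎

### Convergence analysis

**Theorem 2** *Under (Z) or (S), every solution of (6) lies in $\Omega^m$ for all $t\ge T:=\pi/(2c\beta)$.*

*Proof* Let $\rho(t)=\|v_i(t)\|$ be the distance from $x_i(t)$ to $\Omega$. By (8), almost everywhere,

$$\frac{d}{dt}\frac{\rho^2}{2}=-\langle v_i,\dot x_i\rangle\le-c(\rho^{2+\beta}+\rho^{2-\beta}).$$

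So $\rho$ is nonincreasing. While $\rho>0$,

$$\frac d{dt}\arctan\rho^\beta=\frac{\beta\rho^{\beta-1}\dot\rho}{1+\rho^{2\beta}}\le-c\beta.$$

Since $\arctan\rho^\beta$ takes values in $[0,\pi/2)$, this forces $\rho(T)=0$. ∎

The arctangent substitution is the one behind the lemma of [13]. For $c=1$, the time $T$ equals the bound $b\pi/(2(b-a))$ computed in [11]. The componentwise reading costs the factor $n^{\beta/2}$.

**Theorem 3** *Let $\sigma,\lambda>0$, and suppose that (3) has an optimal solution, as it does whenever (6) has an equilibrium point. Under (Z) or (S), every solution of (6) converges to an equilibrium point, which is an optimal solution of (3).*

*Proof* By Theorem 2 and (9), every $\mathbf y\in E$ satisfies

$$
\frac d{dt}\,\frac12\|\mathbf x(t)-\mathbf y\|^2\le K(\mathbf y)-K(\mathbf x(t))\quad\text{for a.e. }t\ge T.\tag{10}
$$

Taking $\mathbf y$ optimal for (3) shows that the closure $\Gamma\subseteq\Omega^m$ of $\{\mathbf x(t):t\ge T\}$ is compact. Let $\mathbf z$ minimize $K$ over $\Gamma$.

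By (10), $\|\mathbf x(t)-\mathbf z\|$ is nonincreasing on $[T,\infty)$. Its infimum is zero because $\mathbf z\in\Gamma$. Hence $\mathbf x(t)\to\mathbf z$.

If some $\mathbf y\in E$ had $K(\mathbf y)<K(\mathbf z)$, the derivative in (10) would be at most the negative constant $K(\mathbf y)-K(\mathbf z)$. This is impossible for a nonnegative function on $[T,\infty)$. So $\mathbf z$ minimizes $K$ over $E\supseteq\Omega^m$, and it is an equilibrium point by Lemma 3. ∎

Theorems 1–3 together give the main result.

**Corollary 1** *Let Assumptions 1–3 hold, and let the penalty be exact, as it is when $\sigma>\sigma_*$ and $\lambda>\lambda_*$. Under (Z) or (S), every solution of (6) lies in $\Omega^m$ from time $T$ on, and all its components $x_i(t)$ converge to one optimal solution of (1).*

**Remark 2** Inequality (10) is classical [1]. So is the fact that the flow approaches every point of lower cost, which underlies the theory of self-contracted curves [3]. The shortcut here is only the choice of $\mathbf z$, which makes $\|\mathbf x(t)-\mathbf z\|$ monotone with infimum zero from the start. Table 1 compares the two proofs.

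**Table 1** Tools used at each step

| Step | Wen and Qin [11] | This paper |
|---|---|---|
| Inequality penalty | Normal cones, multiplier bounds | One convex combination |
| Consensus penalty | Theorem of [12] | The same combination |
| Fixed time | Lemma of [13] | Derivative of $\arctan\rho^\beta$ |
| Convergence | Monotonicity of subdifferentials, subsequence, Opial's lemma | Minimum of $K$ over $\Gamma$ |

**Remark 3** The hypotheses cannot be weakened. The conclusion of Theorem 3 exhibits an optimal solution of (3), so its hypothesis is necessary as soon as one solution of (6) exists.

The same is true of exactness in Corollary 1. Suppose that a solution exists and that every solution converges to some $(x^*,\dots,x^*)$ with $x^*$ optimal for (1). A convergent solution is bounded, so the proof of Theorem 3 applies to it and gives $\min_EK=\min_{\Omega^m}K=f^*$. Every optimal solution of (3) is then an equilibrium point, hence a constant solution, hence of the form $(x^*,\dots,x^*)$. Thus the penalty is exact.

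The next result is not needed above. It shows that under (S) the theorems apply from every initial point.

**Proposition 1** *Under Assumptions 1–3 and (S), algorithm (6) has a solution from every initial point.*

*Proof* The map $F$ is locally bounded, with nonempty values and closed graph. So Lemma 2 applies to $\operatorname{conv}F$, and it remains to exclude blow-up in finite time. Take $\tilde x=0$. The first display in the proof of Theorem 2 shows that $\mathbf v$ stays bounded.

Put $\mathbf p=\mathbf x+\mathbf v\in(\ker A)^m$. For $\mathbf w\in F(\mathbf x)$, the blocks of $\mathbf w+\boldsymbol\xi$ lie in $\operatorname{range}(A^T)$, so

$$\langle\mathbf p,\mathbf w\rangle=\langle\boldsymbol\xi,-\mathbf v-\mathbf x\rangle\le K(-\mathbf v)-K(\mathbf x).$$

The inequality between the outer terms extends to $\operatorname{conv}F(\mathbf x)$. Also, $K(\mathbf x)\ge\sum_i(f_i(0)-L\|x_i\|)$. Hence, for some constant $C$,

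$$\frac d{dt}\frac12\|\mathbf p\|^2=\langle\mathbf p,\dot{\mathbf x}\rangle\le C(1+\|\mathbf p\|^2).$$

By Gronwall's inequality, $\mathbf p$, and thus $\mathbf x$, is bounded on bounded intervals. ∎

## Examples

The thresholds stated in [11] are $\sigma_0=ML/(m\tilde g)$ and $\lambda_0=m(L+\sigma_0)$, where we read $M$ as a common radius for the sets $S_i$ about $\tilde x$. Examples 1 and 2 hold under both (Z) and (S). Superscripts denote coordinates, and $e_1,e_2$ are standard basis vectors.

**Example 1** (The threshold $\sigma_0$) Let $m\ge2$, $n=2$, $\Omega=\{x^{(2)}=0\}$, $f_i(x)=-x^{(1)}$ and $g_i(x)=\|x\|-1$. With $\tilde x=0$ we have $L=M=\tilde g=1$, so $\sigma_0=1/m$. For $1/m<\sigma<1$ and any $\lambda>0$, the curve

$$x_i(t)=\big(2+(1-\sigma)t,\ 0\big),\qquad i=1,\dots,m,$$

solves (6), with $\theta_{ij}=0$ and $\operatorname{sign}(0)=0$, and it diverges. So Corollary 1 of [11] fails as printed, and its Theorem 3 needs the existence of an equilibrium point.

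The constant $\sigma_*$ in (4) cannot be lowered in general. Replace $g_i$ by $\|x\|-2$ for $i\ge2$. Then $X\subseteq B(0,1)$ still, and $\sigma_*=m$. For $\sigma<m$, the point with all $x_i=(2,0)$ has $K=-2m+\sigma<-m=f^*$, so the penalty is not exact.

**Example 2** (The threshold $\lambda_0$) Take two adjacent agents, $n=3$, $\Omega=\{x^{(3)}=0\}$, $f_i(x)=-x^{(1)}$ and

$$g_1(x)=200\big(\|x-5.05e_2\|^2-26\big),\qquad g_2(x)=200\big(\|x+5.05e_2\|^2-26\big).$$

With $\tilde x=0$ we have $L=1$ and $\tilde g=99.5$, and both sets $S_i$ lie in $B(0,M)$ for $M=11$. Hence $\lambda_0<m(L+\sigma_*)<2.45$.

Let $\lambda=2.5$ and let $\sigma>\sigma_0$ be arbitrary. At $x_1=(1,0.05,0)$ and $x_2=(1,-0.05,0)$, both constraints are active, with gradients $400(1,-5,0)$ and $400(1,5,0)$. Since $400\sigma>1$, formula (7) allows

$$\xi_1=-e_1+(1,-5,0)+5e_2=0,\qquad\xi_2=-e_1+(1,5,0)-5e_2=0.$$

This is an equilibrium point without consensus. Thus the formula for $\lambda_0$ fails even after $\sigma_0$ is replaced by $\sigma_*$.

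**Example 3** (The conventions) Use the first data of Example 1, but with $f_i(x)=x^{(2)}$. Under (Z), every $\mathbf w\in\operatorname{conv}F(\mathbf x)$ with $\mathbf x\in\Omega^m$ has $\sum_iw_i^{(2)}=-m$. No solution can stay in $\Omega^m$, so by Theorem 2 none exists.

Three other readings of (6) create non-optimal stationary points, so the result is false for them.

- If sign(0) may be any vector of the unit ball (or, componentwise, of the cube $[-1,1]^n$), then every point of $\Omega^m$ is stationary. It suffices to choose $\operatorname{sign}(0)=\operatorname{sign}(\xi_i)$.
- If the condition $\theta_{ij}=-\theta_{ji}$ is dropped from (7), the origin is stationary in Example 1 for $\lambda\ge1/2$. Each agent chooses $\theta_{ij}=e_1/(2\lambda)$ for one neighbor and $0$ for the others.
- If the componentwise field is regularized in Filippov's sense, take $m=1$, $n=2$, $\Omega=\{x^{(1)}+x^{(2)}=0\}$, $f(x)=x^{(1)}+2x^{(2)}$ and $g(x)=\|x\|-1$. The field tends to zero as $x\to0$ in the half-plane $x^{(1)}+x^{(2)}<0$, so the origin is stationary.

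## Conclusions

Under Assumptions 1–3, and with the corrected thresholds (4), the convergence theorem of Wen and Qin follows from three elementary steps: a convex combination, an arctangent estimate, and a minimization over the closure of the trajectory. The result holds for every solution under the original convention sign(0) = 0 and under the sliding convention, and the latter guarantees that solutions exist. The constant $\sigma_*$ is sharp in general. No such claim is made for $\lambda_*$, which uses no property of the graph beyond connectedness.
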